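# Optimal Max-Norm Drift of Byzantine-Resilient Vector Consensus without Fault Bounds on Unknown Robust Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what is lost when Byzantine-resilient consensus is run without a fault bound. Agents are synchronous and do not know the communication graph. Drift is the $\infty$-norm distance to the bounding box of the honest initial states. Given only a bound $\delta$ on the diameter of those states, one algorithm drives the honest disagreement to zero on every $(2f+1)$-robust network with at most $f$ Byzantine neighbors per honest agent, for all $f$ at once. Its drift is at most $f\delta$ in every dimension. On directed networks, no algorithm with this agreement guarantee has smaller worst-case drift for any $f$, even with labels, unlimited memory and randomization. More generally, the designer may require agreement for any collection of fault levels, robustness levels and diameters. The optimal drift is then the value of a weighted interval scheduling problem, provided this value is finite at the required fault levels. With labels from a known finite set, and at exponential cost, we also obtain termination and a bound in every norm that is larger by at most $(1+\varepsilon)\delta$. In that setting, the optimal drift falls to $\delta/2$ on undirected $(2b+1)$-connected networks with more than $3b$ nodes, where $b$ is the unknown total number of faults.

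## I. Introduction

Robot teams, sensor networks and decentralized learning systems rely on consensus to turn local measurements into a common decision. Their agents usually see only a few neighbors and have no map of the network.

When some agents are Byzantine, the honest ones must both agree and stay near their initial data. Standard methods achieve this by discarding a fixed number $F$ of extreme messages. If $F$ is too small, the attackers can steer the network anywhere. If $F$ is too large, the honest agents can split into groups that ignore each other. The correct choice depends on the attack and on the graph, and an agent knows neither.

Earlier work falls into three groups. The first assumes a fault bound. Trimming goes back to approximate agreement [2], and W-MSR with parameter $f$ tolerates $f$ Byzantine neighbors per agent on $(2f+1)$-robust graphs [3]; see also [4]. For $b$ faults in total, the classical conditions are $(2b+1)$-connectivity and $n>3b$ [5], and they remain necessary when validity is relaxed by a finite amount [6]. For vector states, convex-hull validity needs redundancy that grows with the dimension [7], which has motivated weaker validity notions [8].

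The second group removes the bound on special networks. Median updates work under an excess-robustness condition [9]. With synchronous all-to-all communication, $n>3b$ suffices even if $n$ and $b$ are unknown [10]. Under partial synchrony, knowledge graphs that suffice with a known threshold no longer suffice without it [11]. Related trade-offs appear in gracefully degrading agreement on complete graphs [12] and in robust aggregation [13].

The third group uses reputations, and it is our starting point. Huang, Liu and Shi [1] propose A-RepC, which replaces the fault bound by weights learned from behavioral history. They bound the disagreement under a local honest majority, a connected honest subgraph, bounded messages and a gain condition. They prove consensus when the Byzantine messages also stay separated from the honest states, and they measure drift experimentally.

Three questions remain open after these works:

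1. **Coverage.** Can one algorithm, given no fault bound, reach agreement against arbitrary attacks on every network where correctly tuned W-MSR does?
2. **Price.** How far must such an algorithm let the attackers move the honest states?
3. **Value of history.** Can memory or reputations reduce that distance?

We answer them with an algorithm that tries all trimming levels in increasing order and limits how far each level may move an agent. Our contributions, all for synchronous agents that do not know the graph, are as follows:

1. **One algorithm for all fault levels.** If the honest initial states have $\infty$-norm diameter at most a known $\delta$, the algorithm reaches asymptotic agreement on every $(2f+1)$-robust network under every $f$-local attack, with drift at most $f\delta$ (Theorem 1). It needs no labels and no bound on $f$ or $n$.
2. **A matching lower bound for all algorithms.** On directed networks, $f\delta$ is optimal for each $f$, so history cannot help in the worst case. This is one case of an exact formula for arbitrary agreement requirements (Theorem 2 and Corollary 1). On undirected networks, the optimum is $(f-1)\delta$ for $f\ge2$ (Proposition 1).
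3. **Other norms and total faults.** With labels from a known finite set and exponential cost, the upper bound extends to every norm with an additive loss of $(1+\varepsilon)\delta$ (Theorem 3). Under the classical conditions for total faults on undirected graphs, the price is $\delta/2$ (Theorem 4).

Section II states the model, Section III gives the algorithm, and Section IV contains the proofs. Section V evaluates the formula for several designs, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Notation

The network is a finite digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes. Node $i$ hears the nodes in $\mathcal N_i$, its in-neighbors. An undirected graph has only bidirectional links. The subgraph induced by $T$ is $\mathcal G[T]$.

A nonempty set $T$ is *$r$-closed* if each of its nodes has fewer than $r$ in-neighbors outside $T$. A graph is *$r$-robust* if any two $r$-closed sets intersect [3]. Considering singletons shows that $r<n$ whenever $\mathcal G$ is $r$-robust.

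### B. Consensus and Drift

Agents operate in synchronous rounds, and agent $i$ has state $x_i^{(t)}\in\mathbb R^d$. An *algorithm* is any rule that computes an agent's messages and state from its initial state, its local knowledge, the messages it has received and, possibly, private randomness.

An *anonymous* agent can tell its incoming links apart and knows nothing else about the graph. A *labeled* agent also knows its own unique label and those of its in- and out-neighbors. There are no signatures or external trust measurements.

The nodes are divided into a nonempty honest set $\mathcal H$ and a Byzantine set $\mathcal B$. As in [1], the agreement objective is

$$
\Delta_{\mathcal H}^{(t)}:=\max_{i,j\in\mathcal H}\|x_i^{(t)}-x_j^{(t)}\|_\infty\longrightarrow0. \tag{1}
$$

Let $\mathrm{Box}$ be the smallest axis-parallel box containing the honest initial states. The *drift* of an execution is

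$$
\limsup_{t\to\infty}\ \max_{i\in\mathcal H}\ \operatorname{dist}_\infty\big(x_i^{(t)},\mathrm{Box}\big).
$$

For randomized algorithms, we require (1) almost surely and use the expected drift. Our lower bounds on drift use identical honest initial states, for which the box, the convex hull and the average coincide.

### C. Attacker Model

Byzantine nodes may collude and send arbitrary, different messages to different neighbors. A missing or malformed message is replaced by a default. The set $\mathcal B$ is *$f$-local* if $|\mathcal N_i\cap\mathcal B|\le f$ for all $i\in\mathcal H$.

An *instance* consists of a graph, a Byzantine set and honest initial states. For integers $f\ge0$ and $r\ge2f+1$ and a real $\Delta>0$, let $\mathcal C(f,r,\Delta)$ be the class of instances in which $\mathcal B$ is $f$-local, $\mathcal G$ is $r$-robust and $\Delta_{\mathcal H}^{(0)}\le\Delta$. Deleting $\mathcal B$ removes at most $f$ in-neighbors of each honest node, so $\mathcal G[\mathcal H]$ is $(r-f)$-robust in such an instance.

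A *specification* $\mathcal S$ is any set of such triples $(f,r,\Delta)$. An algorithm *meets* $\mathcal S$ if it achieves (1) against every attack on every instance of the listed classes. Agents are not told which class they are in.

W-MSR is guaranteed to work on $\mathcal C(f,r,\Delta)$ when its parameter lies in the *tuning window* $\{f,\dots,r-f-1\}$. A *chain below $f$* is a finite sequence of triples $(f_k,r_k,\Delta_k)$, $k=0,\dots,m-1$, such that

$$
r_k-f_k\le f_{k+1}\quad(0\le k<m),\qquad f_m:=f. \tag{2}
$$

Thus its windows are disjoint and lie below $f$. Its *weight* is $\sum_{k<m}\Delta_k$. Define

$$
D_{\mathcal S}(f):=\sup\{\text{weight of a chain below } f \text{ with all triples in }\mathcal S\},
$$

where the empty chain has weight zero. This is a weighted interval scheduling problem. The function $D_{\mathcal S}$ is nondecreasing and $D_{\mathcal S}(0)=0$. Appending a triple to a chain gives

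$$
D_{\mathcal S}(f)+\Delta\le D_{\mathcal S}(r-f)\qquad\text{for all }(f,r,\Delta)\in\mathcal S. \tag{3}
$$

## III. Proposed Algorithm

*Budgeted Sweep Consensus* (BSC) uses two one-round updates, applied to each coordinate:

$$
\begin{aligned}
\mathrm{up}_F:\quad z_i&\leftarrow\max\{z_i,\ (F+1)\text{-th largest of }(z_{j\to i})_{j\in\mathcal N_i}\},\\
\mathrm{down}_F:\quad z_i&\leftarrow\min\{z_i,\ (F+1)\text{-th smallest of }(z_{j\to i})_{j\in\mathcal N_i}\}.
\end{aligned}
$$

Here $z_{j\to i}$ is the value that $i$ receives from $j$. A node with at most $F$ received values leaves $z_i$ unchanged.

The only parameter is a *budget*, a nondecreasing function $\rho:\{0,1,\dots\}\to[0,\infty]$ with $\rho(0)=0$. The main example is $\rho(F)=F\delta$.

**Algorithm 1: BSC at agent $i$**

```
for N = 1, 2, 4, 8, ...:
    x_i ← Sweep(N, N)          (x_i is held constant during a sweep)

Sweep(N, K):
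    y_i ← x_i^(0)
    for each level F = 0, ..., N−1:
        repeat K times:  y_i ← Halve(y_i, F, N)
        clip each coordinate of y_i to within ρ(F+1) of x_i^(0)
    return y_i

Halve(y_i, F, N):
    u_i ← y_i,  l_i ← y_i
    for N rounds:  apply up_F to u and down_F to l
    return (u_i + l_i)/2
```

In each round an agent broadcasts $2d$ numbers and performs $O(d|\mathcal N_i|)$ operations.

Levels below the true $f$ are unsafe, but the budget limits their damage. A level in the tuning window creates agreement. Higher levels may trim too much to make progress, but they cannot destroy agreement. No agent needs to learn which level succeeded.

Halve is a trimmed version of the amortized midpoint rule of [14]. Working through ordered guesses with growing tolerances resembles Lepskii's method in statistics [17].

## IV. Analysis

We first analyze BSC and then prove that no algorithm improves on it. Refinements for undirected networks and labeled agents follow.

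### A. Guarantees of BSC

**Lemma 1.** *Let $\mathcal B$ be $F$-local. If all honest values lie in an axis-parallel box, they remain in it after $\mathrm{up}_F$ or $\mathrm{down}_F$. This also holds if nodes ignore some in-neighbors.*

*Proof.* Fix a coordinate. One of the $F+1$ largest received values is honest, so $\mathrm{up}_F$ cannot exceed the honest maximum. It never lowers a value. The case of $\mathrm{down}_F$ is symmetric. ∎

**Lemma 2.** *Let $\mathcal B$ be $F$-local, let $\mathcal G[\mathcal H]$ be $(F+1)$-robust, and let $N\ge|\mathcal H|$. Then Halve multiplies the honest diameter by at most $1/2$.*

*Proof.* Fix a coordinate with honest range $[p,q]$. Suppose that at the end $u_i<\theta<l_j$ for some honest $i,j$ and some $\theta$. After $\tau$ rounds, put

$$
L_\tau=\{k\in\mathcal H:u_k<\theta\},\qquad R_\tau=\{k\in\mathcal H:l_k>\theta\}.
$$

These sets only shrink, and they contain $i$ and $j$, respectively. They are disjoint because $l_k\le u_k$. By robustness, one of them contains a node with $F+1$ honest in-neighbors outside it. That node leaves the set in the next round, whatever the Byzantine nodes send. Hence $|L_N|+|R_N|\le|\mathcal H|-N\le0$, a contradiction.

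Together with Lemma 1, this yields a number $c$ with $p\le l_i\le c\le u_i\le q$ for all honest $i$. All midpoints therefore lie in $[(p+c)/2,(c+q)/2]$. ∎

**Theorem 1.** *Let $\mathcal B$ be $f$-local and let $\rho(f)<\infty$.*

*(a) On every graph and for all initial states, BSC satisfies $\operatorname{dist}_\infty(x_i^{(t)},\mathrm{Box})\le\rho(f)$ for all $i\in\mathcal H$ and $t\ge0$.*

*(b) Suppose also that $\mathcal G[\mathcal H]$ is $s$-robust for an integer $s$ with $f<s\le n$, and that*

$$
\rho(f)+\Delta_{\mathcal H}^{(0)}\le\rho(s). \tag{4}
$$

*Then Sweep$(N,K)$ with $N\ge n$ returns honest values of diameter at most $2^{-K}(\Delta_{\mathcal H}^{(0)}+2\rho(f))$. Consequently,*

$$
\Delta_{\mathcal H}^{(t)}\le2^{-t^{1/3}/3}\big(\Delta_{\mathcal H}^{(0)}+2\rho(f)\big)\qquad\text{for }t\ge27n^3.
$$

*Proof.* Let $Q$ be the box of all points within distance $\rho(f)$ of $\mathrm{Box}$. Each sweep starts with the honest $y_i$ in $Q$. We claim that they lie in $Q$ after every level.

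If $F<f$, clipping places $y_i$ within $\rho(F+1)\le\rho(f)$ of $x_i^{(0)}$. If $F\ge f$, Lemma 1 keeps the values in $Q$, and clipping moves each coordinate toward that of $x_i^{(0)}\in Q$. This proves the claim and (a).

For (b), level $s-1\ge f$ starts in $Q$, whose diameter is $\Delta_{\mathcal H}^{(0)}+2\rho(f)$. Lemma 2 applies to each of its $K$ calls of Halve. By (4), every point of $Q$ is within $\rho(s)$ of *every* honest initial state. Clipping is therefore inactive at all levels $F\ge s-1$. By Lemma 1, the later levels do not increase the diameter.

Finally, Sweep$(N,N)$ takes $N^3$ rounds. If it is the last sweep completed at time $t$, then $t<\frac87(2N)^3$. Thus $N>t^{1/3}/3\ge n$. ∎

**Remark 1.** W-MSR with parameter $F$ can guarantee agreement only if $\mathcal G[\mathcal H]$ is $(F+1)$-robust. Otherwise two disjoint closed sets with different values stay frozen when the attackers echo each node's value. Hence BSC with $\rho(F)=F\delta$ succeeds, for diameters up to $\delta$, on every pair $(\mathcal G,\mathcal B)$ where some parameter $F\ge f$ makes W-MSR succeed. On $r$-robust graphs, (4) even allows diameters up to $(r-2f)\delta$.

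### B. Optimality

The lower bound uses the simulation technique of Fischer, Lynch and Merritt [6]. They unroll one graph on which consensus is impossible. We instead overlap different instances, each of which is solvable when its fault level is known.

Call an instance *$\theta$-sparse* if Byzantine nodes form less than a fraction $\theta$ of the network and of each honest neighborhood.

**Theorem 2.** *Measure distances in any norm on $\mathbb R^d$. Fix a chain below $f$ of weight $S>0$, an integer $r\ge2f+1$, and $\theta>0$. There is an $n$ with the following property.*

*Suppose an algorithm achieves (1) on all $\theta$-sparse $n$-node instances of the classes in the chain. It may be randomized, use labels $1,\dots,n$, and know $n$. Then some attack causes drift at least $S$ on a $\theta$-sparse $n$-node instance with an $r$-robust graph, an $f$-local Byzantine set and identical honest initial states.*

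*If $f_0\ge1$, the statement also holds with all graphs restricted to be undirected.*

*Proof.* Extend the chain by $(f_m,r_m,\Delta_m)=(f,r,0)$, and put $s_k=r_k-f_k$. For $k<m$, (2) gives $f_k<s_k\le f_{k+1}$. Hence $r_k\le r$ for all $k$.

*Step 1: an auxiliary graph.* The graph $\Gamma$ consists of $r$ *hubs* and disjoint cliques $A_j$ for $|j|\le m+2$. Each $A_j$ contains $M\ge2r$ *fillers*. If $1\le|j|\le m+1$, it also contains $r$ *gateways*. Its remaining nodes are *ports*, with one new port for each link listed below. For $\sigma=\pm1$ and $0\le k\le m$:

- each gateway of $A_{\sigma(k+1)}$ hears $s_k$ ports of $A_{\sigma k}$ and $f_k$ ports of $A_{\sigma(k+2)}$;
- each hub hears $r$ ports of every clique.

If $f_0\ge1$, make these links bidirectional.

Fix a unit vector $v$. For $0\le k\le m+1$, give every node of $A_{\sigma k}$ the initial state $\sigma(\Delta_0+\dots+\Delta_{k-1})v$. All other nodes start at zero.

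Let $I$ be the set of nodes that are not fillers. Its size does not depend on $M$. Put $n=|I|+2M$ and give the nodes of $I$ distinct labels. Use $M$ further labels for the fillers of every even-indexed clique, and the last $M$ labels for those of every odd-indexed clique.

*Step 2: the instances.* For $\sigma=\pm1$ and $0\le k\le m$, define instance $(\sigma,k)$ by

$$
\mathcal H=A_{\sigma k}\cup A_{\sigma(k+1)},\qquad\mathcal B=I\setminus\mathcal H.
$$

Its graph is $\Gamma[\mathcal H\cup\mathcal B]$ with all links inside $\mathcal B$ added. Each label occurs exactly once, and honest nodes have the same neighbors as in $\Gamma$. The honest diameter is $\Delta_k$. For large $M$, the instance is $\theta$-sparse.

The set $\mathcal B$ is $f_k$-local, as the following counts of Byzantine in-neighbors show:

- A filler has none.
- A port has none if $f_0=0$, and at most $1\le f_k$ otherwise.
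- A gateway of $A_{\sigma(k+1)}$ has $f_k$.
- A gateway of $A_{\sigma k}$, which exists only for $k\ge1$, has $s_{k-1}\le f_k$.

To check robustness, let $T$ be $r_k$-closed. If $T$ meets a clique, it omits fewer than $r_k\le r$ nodes of that clique.

If $T$ meets the clique $\mathcal B$, it therefore contains a hub. That hub has $r$ in-neighbors in $A_{\sigma k}$, so $T$ meets $A_{\sigma k}$. If $T$ meets $A_{\sigma(k+1)}$, it contains one of its gateways. That gateway has $s_k+f_k=r_k$ in-neighbors in $A_{\sigma k}\cup\mathcal B$, so $T$ meets $A_{\sigma k}$ or $\mathcal B$.

In every case $T$ meets $A_{\sigma k}$, and so contains more than half of it. Any two $r_k$-closed sets thus intersect, and the graph is $r_k$-robust.

*Step 3: simulation.* Run the algorithm on $\Gamma$, with every node following it and told that the size is $n$. In instance $(\sigma,k)$, the Byzantine nodes can jointly simulate $\Gamma\setminus\mathcal H$, because every link between $\mathcal H$ and its complement has an end in $\mathcal B$. Under this attack, the honest trajectories have the same joint law as in $\Gamma$.

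For $k<m$, instance $(\sigma,k)$ belongs to $\mathcal C(f_k,r_k,\Delta_k)$. Its two cliques therefore agree asymptotically in $\Gamma$, almost surely. These instances link $A_{-m}$ to $A_m$. Hence $\|x_i^{(t)}-x_j^{(t)}\|\to0$ almost surely for $i\in A_m$ and $j\in A_{-m}$. Their initial states are $Sv$ and $-Sv$, so

$$
2S\le\limsup_t\|x_i^{(t)}-x_i^{(0)}\|+\limsup_t\|x_j^{(t)}-x_j^{(0)}\|. \tag{5}
$$

One of the two terms has expectation at least $S$. Since $\Delta_m=0$, the corresponding instance $(\pm1,m)$ has all the required properties. ∎

**Corollary 1 (optimal drift).** *Let $\mathcal S$ be a specification on directed networks.*

*(a) Every algorithm that meets $\mathcal S$ has worst-case drift at least $D_{\mathcal S}(f)$ on every class $\mathcal C(f,r,\Delta)$.*

*(b) If $D_{\mathcal S}(f)<\infty$ for all $(f,r,\Delta)\in\mathcal S$, then BSC with $\rho=D_{\mathcal S}$ meets $\mathcal S$ and attains all these bounds simultaneously.*

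*If $\mathcal S$ has no triple with $f=0$, both statements also hold for undirected networks.*

*Proof.* For (a), apply Theorem 2 to each chain in $\mathcal S$ and take the supremum. For (b), apply Theorem 1 with $s=r-f$. Condition (4) follows from (3). ∎

**Remark 2.** Theorem 2 places no limit on memory or computation, so it covers every reputation rule built from received messages. For $f_0\ge1$ and $\theta\le1/2$, its instances have local honest majorities and connected honest subgraphs. These two assumptions of [1] therefore cannot by themselves give agreement with uniformly bounded drift, a fact that can also be derived from [6]. This does not conflict with the consensus result in [1], which assumes separation of the Byzantine messages.

### C. Undirected Networks and Convergence

On undirected networks, fault-free classes can be handled more cheaply than Corollary 1 suggests. We work this out for

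$$
\mathcal S_\delta:=\{(f,2f+1,\delta):f\ge0\}.
$$

**Lemma 3.** *Let $W$ consist of two copies of $K_5$ sharing one node. Suppose an algorithm that is not told $n$ achieves (1) on the fault-free graph $W$ for diameters up to $\delta$. Then it has drift at least $\delta/2$ on some $K_5$ with one Byzantine node and identical honest initial states.*

*Proof.* Start the shared node at zero and the two sides at $\pm(\delta/2)v$, for a unit vector $v$. Each side also forms a $K_5$ in which the shared node is Byzantine and simulates the other side. The two sides agree asymptotically, so (5) holds with $S=\delta/2$. ∎

**Proposition 1.** *For $\mathcal S_\delta$ on undirected networks of unknown size, the optimal worst-case drift is $0$ for $f=0$, $\delta/2$ for $f=1$, and $(f-1)\delta$ for $f\ge2$. One anonymous algorithm attains all these values.*

*Proof.* The graph $W$ is $1$-robust and $K_5$ is $3$-robust, so Lemma 3 gives the lower bound for $f=1$. For $f\ge2$, apply Theorem 2 to the chain with fault levels $1,\dots,f-1$.

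For the upper bound, run BSC with $\rho(F)=\max\{F-1,0\}\delta$. In parallel, start $\bar u_i$ and $\bar l_i$ at $x_i^{(0)}$ and update them forever by $\mathrm{up}_0$ and $\mathrm{down}_0$. Agent $i$ uses $(\bar u_i+\bar l_i)/2$ as its state while $\|\bar u_i-\bar l_i\|_\infty\le\delta$. After that it switches to the BSC state.

The honest subgraph is connected, so if one honest agent switches, all eventually do. Switching is impossible when $f=0$. When $f\ge1$, Theorem 1 applies with $s=f+1$.

If no honest agent switches, the monotone bounded sequences $\bar u_i$ and $\bar l_i$ converge. Their limits are equal across each honest link, which gives (1). Each midpoint is within $\delta/2$ of $x_i^{(0)}$, and it lies in $\mathrm{Box}$ when $f=0$. ∎

Objective (1) allows the common value to keep moving, and under BSC it may change between sweeps. For deterministic anonymous agents with no size bound, this cannot be avoided.

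**Proposition 2.** *No deterministic anonymous algorithm meets $\mathcal S_\delta$ on directed networks of all sizes, has finite worst-case drift on $\mathcal C(0,1,\delta)$, and makes the honest states converge in all executions covered by $\mathcal S_\delta$.*

*Proof.* Suppose otherwise. Let $\varphi(a)$ be the limit on a fault-free two-node cycle with both initial states $a$. Since $\varphi(a)-a$ is bounded, there are $a,a'$ at distance $\delta$ with $\varphi(a)\ne\varphi(a')$.

Take a four-node clique with initial states $a$. Let all four nodes hear the head $p_1$ of an infinite directed path $p_1\leftarrow p_2\leftarrow\cdots$ whose initial states lie in $\{a,a'\}$. If those states are eventually equal to $c$, the tail behaves exactly like a two-node cycle. The clique then behaves as in a finite instance of $\mathcal C(0,1,\delta)$, so it converges to $\varphi(c)$.

The clique's states at time $t$ depend only on the first $t$ path nodes. Sufficiently long alternating runs of $a$ and $a'$ therefore make them approach both $\varphi(a)$ and $\varphi(a')$ infinitely often. One Byzantine node can simulate this path. That produces a nonconvergent execution on $K_5$ in $\mathcal C(1,3,\delta)$, a contradiction. ∎

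**Remark 3.** A known bound $N\ge n$ restores convergence. Fix $0<\varepsilon<1$ and $K$ with $2^K\ge(2N+1)/\varepsilon$. For $e=0,1,\dots$, run Sweep$(N,K)$ with the current states as initial states and with $\rho(F)=F\varepsilon^e\delta$. On $\mathcal C(f,2f+1,\delta)$, Theorem 1 shows inductively that run $e$ starts with diameter at most $\varepsilon^e\delta$ and ends within $f\varepsilon^e\delta$ of its starting box. The states thus converge geometrically to one point, with drift at most $f\delta/(1-\varepsilon)$.

### D. Labeled Agents

In this subsection, labels come from a known finite set $U$, and the cost may be exponential.

Define $\mathrm{Exact}_F$ as follows. For each $Z\subseteq U$ in turn, all agents ignore their in-neighbors in $Z$. They apply $\mathrm{up}_F$ to their value for $|U|$ rounds, and then $\mathrm{down}_F$ for $|U|$ rounds. This combines the enumeration of fault sets in [16] with the max–min principle of [15].

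**Lemma 4.** *Let $\mathcal B$ be $F$-local. Then $\mathrm{Exact}_F$ keeps each coordinate in its honest range. If $\mathcal G[\mathcal H]$ is also $(F+1)$-robust, all honest outputs are equal.*

*Proof.* The first claim is Lemma 1. For the second, fix a coordinate and consider the phase $Z=\mathcal B$, in which only honest values are used.

Under $\mathrm{up}_F$, a node joins the set $\{i:z_i>\theta\}$ exactly when it has $F+1$ in-neighbors in that set. For every $\theta$, this set is therefore stationary after $|U|$ rounds. It follows that the set $L$ of honest nodes then holding the smallest value $\mu$ is $(F+1)$-closed in $\mathcal G[\mathcal H]$.

During the $\mathrm{down}_F$ rounds, the set of honest nodes above $\mu$ is disjoint from $L$. While nonempty, it is not $(F+1)$-closed, so it loses a node in each round. All honest values reach $\mu$, and Lemma 1 keeps them there in later phases. ∎

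**Theorem 3.** *Let labels come from a known finite set, and let $D_{\mathcal S}(f)<\infty$ for all $(f,r,\Delta)\in\mathcal S$. There are terminating algorithms that give identical honest outputs on every class of $\mathcal S$, with the following guarantees.*

*(a) In the $\infty$-norm, the output is within $D_{\mathcal S}(f)$ of $\mathrm{Box}$.*

*(b) Measure diameters in any given norm, suppose $\Delta\le\delta$ throughout $\mathcal S$, and fix $\varepsilon>0$. In that norm, the output is within $D_{\mathcal S}(f)+(1+\varepsilon)\delta$ of some honest initial state.*

*Proof.* For (a), run one sweep with $N=|U|$ and $\rho=D_{\mathcal S}$, replacing the calls of Halve at level $F$ by $\mathrm{Exact}_F$. The proof of Theorem 1 applies with Lemma 4 in place of Lemma 2.

For (b), put $\delta'=(1+\varepsilon)\delta$ and $R_F=D_{\mathcal S}(F)+\delta'$. Fix a lattice that comes within $\varepsilon\delta$ of every point. Let $Y_i$ be the finite set of lattice points within $\delta'$ of $x_i^{(0)}$. The honest sets $Y_i$ all contain a lattice point nearest to any one honest initial state.

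We apply $\mathrm{Exact}_F$ to finite lattice sets through their indicator functions, treating any other message as the empty set. Starting from $y_i=x_i^{(0)}$, each level $F=0,\dots,|U|-1$ performs four steps:

1. $w_i\leftarrow\mathrm{Exact}_F(y_i)$.
2. $\beta_i\leftarrow\mathrm{Exact}_F\big(\mathbb I\{\|w_i-x_i^{(0)}\|\le R_F\}\big)$, where $\mathbb I$ denotes the indicator.
3. Let $c_i$ be the lexicographically first point of $\mathrm{Exact}_F(Y_i)$, or $x_i^{(0)}$ if that set is empty.
4. Set $y_i\leftarrow w_i$ if $\beta_i=1$, and $y_i\leftarrow c_i$ otherwise.

Consider a class $(f,r,\Delta)\in\mathcal S$ and put $s=r-f$. At levels $f\le F<s$, Lemma 4 makes $w$, $\beta$ and $c$ common to the honest agents. The agreed set contains $\bigcap_{i\in\mathcal H}Y_i$ and lies in $\bigcup_{i\in\mathcal H}Y_i$. Hence $c$ is within $\delta'\le R_f$ of an honest initial state.

At level $f$, $\beta=1$ implies that some honest indicator was $1$. In either case, after this level the honest agents share a point $y$ within $R_f$ of an honest initial state. At levels $f<F<s$ we have $w=y$, so $y$ is kept or replaced by $c$, and this property persists.

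At levels $F\ge s$, the first part of Lemma 4 gives $w_i=y$. By (3), every honest $i$ satisfies

$$
\|y-x_i^{(0)}\|\le R_f+\Delta\le R_s\le R_F.
$$

All honest indicators equal $1$, so $\beta_i=1$ and $y$ is kept until the end. ∎

Theorem 2 holds in every norm. As a bound valid for all label sets, part (b) is therefore optimal up to its additive term, which does not depend on $d$, $n$ or $f$.

The instances in Theorem 2 contain more than $f$ Byzantine nodes in total. If the graph is instead adequate for the total number of faults, the drift no longer accumulates.

**Theorem 4.** *Let labels come from a known finite set $U$. There is an algorithm, given only $U$ and $\delta$, with the following property. Suppose $\mathcal G$ is undirected and $(2b+1)$-connected, where $b=|\mathcal B|$. Suppose also that $n>3b$ and $\Delta_{\mathcal H}^{(0)}\le\delta$. Then the honest states eventually become equal and constant, at a point within $\infty$-norm distance $\delta/2$ of an honest initial state.*

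*If $|U|\ge9$, no algorithm with the same knowledge that achieves (1) on all these instances has worst-case drift below $\delta/2$.*

*Proof.* The lower bound is Lemma 3. For the algorithm, fix a total order $\preceq$ on the subsets of $U$ in which smaller sets come first.

In a *$Z$-flood*, each node outside $Z$ keeps a finite set of records. In every round it sends this set and adds all records received from neighbors outside $Z$. We use three facts:

- If $|Z|\le b$, then $\mathcal G[\mathcal H\setminus Z]$ is connected. A record held by one of its nodes reaches all of them within $|U|$ rounds.
- In the $\mathcal B$-flood, honest nodes hold only honest records.
- Two sets of size at most $b$ cannot cover $\mathcal H$, since $|\mathcal H|>2b$.

*Stage 1.* Run all $Z$-floods forever, with node $i$ contributing $(i,x_i^{(0)})$. A node *rejects* $Z$ once it holds two distinct records that have the same label or have values more than $\delta$ apart. Let $Z_i$ be the first set that does not contain $i$ and that $i$ has not rejected. It exists because $U\setminus\{i\}$ qualifies. Let $c_i$ be the center of the bounding box of the values that $i$ holds in the $Z_i$-flood.

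Say that $Z\preceq\mathcal B$ *survives* if no node of $\mathcal H\setminus Z$ ever rejects it. The set $\mathcal B$ survives. A set $Z\preceq\mathcal B$ that does not survive is eventually rejected by all of $\mathcal H\setminus Z$. For a surviving set, the honest record sets only grow and have at most $|U|$ elements, so they become constant and equal.

From some time $T$ onward, therefore, $Z_i$ is the first surviving set not containing $i$, and $c_i$ depends only on $Z_i$. Let $Z^\star$ be the first surviving set and $c^\star$ its center. Every node of $\mathcal H\setminus Z^\star$ holds $(Z^\star,c^\star)$, and its initial state is within $\delta/2$ of $c^\star$. It remains to inform the honest nodes inside $Z^\star$.

*Stage 2.* In parallel, every $|U|$ rounds, start new floods for all subsets. They last $|U|$ rounds and carry the reports $(i,Z_i,c_i)$. Call a set of reports *consistent* if any two of its members $(j,Z,c)$ and $(k,Z',c')$ satisfy

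$$
Z\preceq Z'\ \text{ and }\ k\notin Z\quad\Longrightarrow\quad(Z,c)=(Z',c'). \tag{6}
$$

At the end of each period, node $i$ takes the first $Y\not\ni i$ whose flood gave it a consistent set. Again $U\setminus\{i\}$ qualifies. It selects a report $(j,Z,c)$ in that set with least $Z$, and sets $x_i\leftarrow c$.

Consider a period starting after $T$. The honest reports satisfy (6), so $Y\preceq\mathcal B$. Node $i$ thus holds the reports of all nodes in $\mathcal H\setminus Y$. Some honest node lies outside $Y\cup Z^\star$, and its report forces $Z\preceq Z^\star$. In particular $|Z|\le b$, so there is also an honest $k\notin Y\cup Z$.

Minimality gives $Z\preceq Z_k$, and (6) then gives $(Z,c)=(Z_k,c_k)$. Hence $Z^\star\preceq Z_k=Z\preceq Z^\star$, and $c=c^\star$. Every honest node adopts $c^\star$ in every such period. ∎

## V. Performance Evaluation

Corollary 1 allows designs to be compared in closed form, so we report no simulations. Table I lists five specifications on directed networks.

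**Table I. Optimal worst-case drift under an $f$-local attack**

| Design goal | Triples in $\mathcal S$ | $D_{\mathcal S}(f)$ |
|---|---|---|
| Known fault bound $F$, any diameter | $(F,2F+1,\Delta)$, $\Delta>0$ | $0$ if $f\le F$, otherwise $\infty$ |
| No fault bound | $(k,2k+1,\delta)$, $k\ge0$ | $f\delta$ |
| Nominal bound $F$ that may be exceeded | $(k,2k+1,\delta)$, $k\ge F$ | $\max\{f-F,0\}\,\delta$ |
| No fault bound, extra robustness | $(k,3k+1,\delta)$, $k\ge0$ | $\lfloor\log_2(f+1)\rfloor\,\delta$ |
| No fault bound, any diameter | $(k,2k+1,\Delta)$, $k\ge0$, $\Delta>0$ | $\infty$ for $f\ge1$ |

In every row except the fourth, the tuning windows are single points and the entries follow by counting. In the fourth row, (2) reads $f_{k+1}\ge2f_k+1$. A chain of length $m$ below $f$ then exists exactly when $2^m-1\le f$.

The first row shows that the failure of W-MSR beyond its fault bound is shared by every algorithm with the same agreement guarantee. One extra Byzantine neighbor permits unbounded drift, even on arbitrarily robust networks. The third row shows that a known diameter replaces this failure by a loss of $\delta$ per extra fault, with no drift up to the nominal bound. The fourth shows that raising the robustness from $2f+1$ to $3f+1$ reduces the price from linear to logarithmic. The last shows that the fault bound and the diameter bound cannot both be dropped.

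## VI. Conclusion

For synchronous agents on unknown robust networks, a bound on the initial diameter can replace a prespecified fault bound. On directed networks, the resulting $\infty$-norm drift is governed exactly by the heaviest family of disjoint tuning windows below the true fault level. A simple trimming sweep attains this value whenever it is finite on the required classes, and no use of behavioral history improves it in the worst case.

The results for general norms and total faults use labels and exponential resources. Whether they can be achieved at polynomial cost remains open, as do the exact additive term in the Euclidean norm and the extension to time-varying networks.
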